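# Bayes, Likelihood and Pseudo-Likelihood Estimation for the Planar Autologistic Model at the Critical Point and Under Phase Coexistence

Claude

*Autonomous unpublished manuscript*

Simulations suggest that, under strong spatial dependence, a Bayes estimator built on the normalizing constant function of the autologistic model is much more accurate than the maximum pseudo-likelihood estimator (MPLE) and the Monte Carlo maximum likelihood estimator (MCMLE). This article gives an asymptotic theory for that comparison. The nearest-neighbor model is observed once, with free boundary, on the $n$ square-lattice sites of a dilated rectilinear polygon. The field $\alpha$ and the interaction $\beta$ are both unknown, and the true value lies on the half-line $\alpha=0$, $\beta\ge\beta_c$. The prior is flat or weakly conjugate. At the critical point, the Bayes and maximum likelihood estimators converge at the optimal rates $n^{15/16}$ for $\alpha$ and $(n\log n)^{1/2}$ for $\beta$, and we find their limit laws. The MPLE has rate $n^{1/2}$ for both. For $\beta>\beta_c$, the posterior tends to a truncated normal law, and equal-tailed credible intervals for $\alpha$ have limiting coverage zero. An MCMLE that uses $N$ independent draws at the MPLE reproduces the likelihood estimator only if $\log N$ is at least of order $n^{7/15}$ at the critical point and $n^{1/2}$ beyond it. Both exponents are sharp.

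**Key Words:** Bernstein–von Mises theorem; Importance sampling; Ising model; Normalizing constant; Phase transition.

## 1. INTRODUCTION

The autologistic model (Besag 1974) gives a configuration $\mathbf s\in\{-1,1\}^D$ on a finite set $D\subset\mathbb Z^2$ the probability

$$f(\mathbf s|\theta)=\frac{\exp(\alpha M+\beta H)}{\varphi(\theta)},\qquad M=\sum_{x\in D}s_x,\qquad H=\sum_{\{x,y\}}s_xs_y, \tag{1.1}$$

where $\theta=(\alpha,\beta)$ and the last sum runs over neighboring pairs in $D$. The function $\varphi$ has no closed form. The MPLE avoids it, and the MCMLE of Geyer and Thompson (1992) approximates it by importance sampling from one parameter value.

Liang (2007) instead estimated the whole function by continuous contour Monte Carlo (CCMC) and computed posterior means. On an irregular lattice of 2,293 sites, his root mean squared errors for $\alpha$ at $\theta=(0,0.4)$ were 0.0097 for the MPLE, 0.0089 for the MCMLE and 0.0039 for the Bayes estimator. At $(0,0.5)$ they were 0.0489, 0.0438 and 0.0205. These two points lie on either side of the critical value $\beta_c=\frac12\log(1+\sqrt2)\approx0.44$. It is natural to ask how much a knowledge of $\varphi$ can gain under strong dependence, and why the MCMLE misses the gain.

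Earlier theory does not settle these questions. The maximum likelihood estimator (MLE) and the MPLE are consistent regardless of phase transitions (Comets 1992). The MPLE has central limit theorems on lattices (Jensen and Künsch 1994; Comets and Janžura 1998) and error bounds on general graphs (Bhattacharya and Mukherjee 2018; Ghosal and Mukherjee 2020). Pickard (1976, 1977, 1979) proved limit theorems for the sufficient statistics. These include the unusual norming of $H$ at the critical point, obtained from the exact solution at zero field; see also De Coninck (1984). Mukherjee and Ray (2022) studied tests for the field. Nonstandard limit laws for the MLE are known in mean-field models (Comets and Gidas 1991; Xu and Mukherjee 2023; Can and Dang 2026). To our knowledge, the joint limit laws of the likelihood and Bayes estimators on a lattice have not been found on the half-line $\alpha=0$, $\beta\ge\beta_c$.

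In this article we find them for dilated rectilinear polygons with free boundary. The results are summarized below. The last row concerns $N$ independent draws made at the MPLE.

| | $\alpha=0,\ \beta=\beta_c$ | $\alpha=0,\ \beta>\beta_c$ |
|---|---|---|
| MLE and Bayes rates for $(\alpha,\beta)$ | $n^{15/16},\ (n\log n)^{1/2}$ | $n^{1/2},\ n^{1/2}$ |
| Limiting posterior | non-normal in $\alpha$ | normal, cut to one sign of $\alpha$ |
| MPLE rates | $n^{1/2},\ n^{1/2}$ | $n^{1/2},\ n^{1/2}$ |
| Threshold for $\log N$ in the MCMLE | $n^{7/15}$ | $n^{1/2}$ |

The main work is to expand $\log\varphi$ in both variables with error $o(1)$, where no exact formula is available. At the critical point, the limit of $M$ alone is due to Camia, Garban, and Newman (2015). We show that $H$ is asymptotically normal and independent of $M$. Beyond the critical point, the boundary shifts the means of $M$ and $H$ by as much as their fluctuations within a phase, and we show that this shift is asymptotically deterministic.

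Section 2 reviews the estimators and the known facts that we use. Section 3 treats the critical point and Section 4 treats phase coexistence. Section 5 analyzes the MPLE and the MCMLE, and Section 6 discusses the scope of the results.

## 2. A BRIEF REVIEW OF THE ESTIMATORS AND THE PLANAR MODEL

### 2.1 The Estimators

Let $\mathbb D$ be a finite union of closed unit squares of the lattice whose boundary is a simple closed curve. Put $D=L\mathbb D\cap\mathbb Z^2$ and $n=|D|$, and let the integer $L$ tend to infinity, so that $n\asymp L^2$. The true value $\theta_0=(0,\beta_0)$ is interior to a fixed compact rectangle $\Omega$. All maximizations are over $\Omega$.

The MLE is denoted by $\hat\theta$. The Bayes estimator $\bar\theta$ is the posterior mean under Liang's prior, proportional to $\varphi(\theta)^{-\tau}$ on $\Omega$. We assume throughout that $\tau=\tau_n\ge0$ and

$$\tau\sqrt n\to\kappa\in[0,\infty). \tag{2.1}$$

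This includes the flat prior. In Liang's experiments $\tau\sqrt n\approx0.12$.

The MPLE $\tilde\theta$ maximizes $\sum_x\{s_x(\alpha+\beta z_x)-\log\cosh(\alpha+\beta z_x)\}$, where $z_x$ is the sum of the spins adjacent to $x$. Given the data, let $(M_k,H_k)$, $k\le N$, be the statistics of independent draws from $f(\cdot|\tilde\theta)$. The MCMLE is any maximizer of

$$\ell^{\rm MC}(\theta)=\alpha M+\beta H-\log\varphi(\tilde\theta)-\log\frac1N\sum_{k=1}^Ne^{(\alpha-\tilde\alpha)M_k+(\beta-\tilde\beta)H_k}. \tag{2.2}$$

The log-likelihood, the log-posterior and the last two criteria are all concave. We use the following standard consequence of Theorems 7.17 and 7.33 of Rockafellar and Wets (1998).

**Lemma 1.** *Let concave functions $\ell_n:\mathbb R^2\to[-\infty,\infty)$ converge on a dense set to an upper semicontinuous concave function $\ell$. Suppose that $\ell$ is finite on some open set, tends to $-\infty$ at infinity and has a unique maximizer. Then maximizers of $\ell_n$ converge to that of $\ell$. The probability densities proportional to $e^{\ell_n}$ converge in total variation to the one proportional to $e^\ell$, and their means converge.*

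For the last assertion, epi-convergence makes $\ell_n$ uniformly low on a large circle. Concavity then gives an envelope $\ell_n(t)\le C-c|t|$, and dominated convergence applies. We apply the lemma to random functions through Skorokhod's representation.

### 2.2 Facts About the Planar Model

Distances are in the maximum norm, and an edge is located at its left or lower endpoint. The box of radius $r$ about $x$ is $B_r(x)$, its outer layer is $\partial B_r(x)$, and $d_x\ge1$ is the distance from $x$ to $\mathbb Z^2\setminus D$. Write $s_A=\prod_{x\in A}s_x$, so that $H=\sum_es_e$. The symbols $\langle\cdot\rangle^+_r$ and $\langle\cdot\rangle^0_r$ denote zero-field expectations in $B_r(0)$ with plus and free boundary conditions. Positive constants $c,C$ may change from line to line.

We use four correlation inequalities, valid for $\alpha,\beta\ge0$ (Friedli and Velenik 2017; Newman 1975).

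- *GKS.* $Es_A$ increases when couplings or fields are raised, or when spins are fixed to $+1$.
- *GHS.* $\mathrm{Cov}(s_x,s_y)$ decreases when fields are raised, or when spins are fixed to $+1$.
- *FKG.* Increasing functions are positively correlated. In particular, $|\mathrm{Cov}(s_A,s_B)|\le\sum_{x\in A,y\in B}\mathrm{Cov}(s_x,s_y)$.
- *Newman.* At $\alpha=0$, a $2k$-point correlation is at most the sum over pairings of the products of two-point correlations. Hence $Ee^{aM}\le\exp(a^2EM^2/2)$.

We also use the Fortuin–Kasteleyn (FK) representation and its monotonicity properties (Grimmett 2006). Each edge with equal spins is declared open with probability $1-e^{-2\beta}$. Given the bonds, the open clusters have independent signs, and a cluster of $k$ sites is negative with probability $1/(1+e^{2\alpha k})$. At $\alpha=0$ the bonds follow the FK measure, and a positive field makes them stochastically larger. If $\alpha=0$ and the spins on some set are prescribed, the bonds follow the FK measure with that set wired, conditioned on no open path joining opposite spins. This event is decreasing, so the conditioned law is dominated by the wired one.

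The remaining inputs are the following known results.

**(F1)** There are constants such that, for $\alpha=0$, $r\ge2$ and $|\beta-\beta_c|\le c_0/r$,

$$\langle s_0\rangle_r^+\le Cr^{-1/8},\qquad \langle s_e\rangle_r^+-\langle s_e\rangle_r^0\le C/r,$$

where $e$ is an edge at the origin. Moreover, with probability at least $c$ no open path crosses the annulus between $\partial B_r$ and $\partial B_{2r}$, even when its two boundaries are wired together. At $\beta_c$ these bounds follow from Duminil-Copin, Hongler, and Nolin (2011) and Hongler and Smirnov (2013). They persist up to the correlation length, which is at least $c/|\beta-\beta_c|$ (Duminil-Copin, Garban, and Pete 2014; Duminil-Copin and Manolescu 2022).

**(F2)** In the critical measure on $\mathbb Z^2$, $\mathrm{Cov}(s_e,s_f)\sim\pi^{-2}\|e-f\|_2^{-2}$ (Hecht 1967; Chelkak, Hongler, and Izyurov 2021). Thus $\sum_{f:|f-e|\le r}\mathrm{Cov}(s_e,s_f)\sim(4/\pi)\log r$.

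**(F3)** At $(0,\beta_c)$, for distinct interior points $y_1,\dots,y_{2k}$ of $\mathbb D$, the quantity $L^{k/4}E\prod_js_{\lfloor Ly_j\rfloor}$ has a finite positive limit (Chelkak, Hongler, and Izyurov 2015, 2021).

**(F4)** Fix $\beta_1>\beta_c$, and let $\alpha=0$ and $\beta\ge\beta_1$. Under the free FK measure on $B_r$, a dual-open path joins the center to the boundary with probability at most $Ce^{-cr}$. In the plus phase on $\mathbb Z^2$, $\mathrm{Cov}(s_x,s_y)\le Ce^{-c|x-y|}$. The constants depend only on $\beta_1$. Both bounds follow by duality from exponential decay below $\beta_c$ (Aizenman, Barsky, and Fernández 1987; Chayes, Chayes, and Schonmann 1987).

## 3. THE CRITICAL POINT

Let $\theta_0=(0,\beta_c)$, and put

$$\theta_n(a,b)=\Big(\frac a{n^{15/16}},\ \beta_c+\frac b{\sqrt{n\log n}}\Big),\qquad X_n=\frac M{n^{15/16}},\qquad Y_n=\frac{H-E_{\theta_0}H}{\sqrt{n\log n}}.$$

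**Theorem 1.** *Under $\theta_0=(0,\beta_c)$ and (2.1), the following hold.*

*(a) $(X_n,Y_n)$ converges in law to a pair $(X,Y)$ of independent variables, with $Y\sim\mathcal N(0,4/\pi)$. The function $\Lambda(a)=\log Ee^{aX}$ is finite, and $\Lambda(a)\asymp|a|^{16/15}$ as $|a|\to\infty$. The log-likelihood ratio of $\theta_n(a,b)$ to $\theta_0$ converges in law to*

$$\ell(a,b)=aX-\Lambda(a)+bY-2b^2/\pi .$$

*(b) The posterior density of $(a,b)$ converges in law, in the total variation topology, to the density proportional to $e^{\ell}$. Moreover,*

$$\big(n^{15/16}\hat\alpha,\ \sqrt{n\log n}\,(\hat\beta-\beta_c)\big)\Rightarrow\big((\Lambda')^{-1}(X),\ \pi Y/4\big),$$

$$\big(n^{15/16}\bar\alpha,\ \sqrt{n\log n}\,(\bar\beta-\beta_c)\big)\Rightarrow\Big(\frac{\int a\,e^{aX-\Lambda(a)}da}{\int e^{aX-\Lambda(a)}da},\ \pi Y/4\Big).$$

*(c) For $a\ne0$, no estimator of $\alpha$ has error $o_p(n^{-15/16})$ under both $\theta_0$ and $\theta_n(a,0)$. For $b\ne0$, no estimator of $\beta$ has error $o_p((n\log n)^{-1/2})$ under both $\theta_0$ and $\theta_n(0,b)$.*

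The proof needs three lemmas. The first extends the second bound of (F1) to arbitrary boundary spins and to edges near the boundary of $D$. The extension is not a matter of monotonicity, because mixed boundary spins can push $Es_e$ below its free value.

**Lemma 2.** *There is $\eta\in(0,1)$ with the following property. Let $\alpha=0$ and $|\beta-\beta_c|\le c_0/r$, and condition on the spins of $D$ at distance at least $r$ from $x$. As these spins vary,*

*(a) for $1\le k\le r$, the law of the spins in $B_k(x)\cap D$ varies by at most $C(k/r)^\eta$ in total variation;*

*(b) for an edge $e$ located at $x$, the mean of $s_e$ varies by at most $Cw(e,r)$, where*

$$w(e,r)=r^{-\eta}\min(d_e,r)^{\eta-1}.$$

**Proof:** (a) Couple the bonds under the given boundary spins below the bonds under plus boundary spins. Do this one edge at a time, exploring the open cluster of $\partial B_r$ in the upper configuration. If that cluster misses $B_k$, it is surrounded by edges closed in both configurations. The unexplored region then carries the same free measure in both, so the spins in $B_k$ can be made equal.

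Edges missing from $D$ act as closed edges and only make a crossing less likely. By (F1), applied to successive dyadic annuli, the cluster reaches $B_k$ with probability at most $C(k/r)^\eta$.

(b) Suppose first that $B_r(x)\subset D$. We may take $r=2k\ge4$. Let $\xi$ denote the spins on $\partial B_{2k}$, and put

$$U=\langle s_e\rangle_k^+-E(s_e\mid\text{spins on }\partial B_k).$$

The probability that $e$ is open is an increasing affine function of the mean of $s_e$, so domination by the wired measure gives $U\ge0$.

Let $\mathcal A$ be the event that no open path joins $\partial B_k$ to $\partial B_{2k}$. Given $\xi$ and all spins in $B_k$, it has probability at least $c$, by domination and (F1). Since $U\ge0$,

$$c\,E(U|\xi)\le E(U1_{\mathcal A}|\xi).$$

On $\mathcal A$, condition on the open cluster of $\partial B_{2k}$. The remaining spins follow the free measure on a set containing $B_k$. By GKS, the conditional mean of $U$ is at most $\langle s_e\rangle_k^+-\langle s_e\rangle_k^0\le C/r$. Hence $0\le\langle s_e\rangle_k^+-E(s_e|\xi)\le C/r$ for every $\xi$.

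Now suppose that $r\ge d_e$. Replace $s_e$ by its conditional mean given the spins on $\partial B_{d_e-1}(x)$, or leave it unchanged if $d_e\le4$. This function has oscillation at most $C/d_e$. By (a), its conditional mean varies by at most $(C/d_e)(d_e/r)^\eta$. □

**Lemma 3.** *Fix $K$. For $\alpha=0$, $|\beta-\beta_c|\le K/L$, large $L$ and each integer $k\ge1$,*

$$\mathrm{Var}\,H\le CL^2\log L,\qquad |E(H-EH)^3|\le CL^3\log L,\qquad \Big|\frac{d}{d\beta}EM^k\Big|\le C_kL^{15k/8+1}. \tag{3.1}$$

*At $\beta=\beta_c$, $\mathrm{Var}\,H\sim(4/\pi)\,n\log n$.*

**Proof:** Put $\varepsilon_e=s_e-Es_e$. Consider a finite list of edges and sites, with repetitions allowed. For each item, let $\rho$ be the smaller of $L$ and one plus the distance to the nearest other item. Then

$$\Big|E\prod_i\varepsilon_{e_i}\prod_js_{x_j}\Big|\le\prod_iCw(e_i,\rho_i)\prod_jC\rho_j^{-1/8}. \tag{3.2}$$

To see this, surround each item by a box of radius $\lfloor c_1\rho\rfloor$. Choose $c_1$ so small that the boxes are disjoint and (F1) applies. Items whose radius is below 4 receive no box and are bounded by a constant. Given the spins outside their interiors, the boxes are independent. Lemma 2(b) bounds the conditional mean of each $\varepsilon_e$, and FKG, GKS and (F1) bound that of each $s_x$. For spins alone this device is familiar; see Furlan and Mourrat (2017).

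A box of side $O(r)$ contains $O(r)$ edges with any given value of $d_e$. Therefore, for each fixed $\lambda$,

$$\sum_{e\in B_{\lambda r}(x)}w(e,r)\le C_\lambda r. \tag{3.3}$$

*The bounds on $H$.* Group pairs of edges by the dyadic scale $r$ of their common value of $\rho$. Cover $D$ by $O(L^2/r^2)$ boxes of side $r$. By (3.3), the sum of $w(e,r)w(f,r)$ over the pairs of one scale is $O(L^2)$. There are $O(\log L)$ scales, which gives the variance bound.

In a triple of edges, let $e,f$ be a closest pair. For fixed $e,f$, the third edges of scale $R$ contribute a factor $O(R)$, by (3.3). Summing over dyadic $R\le L$ gives $O(L)$, and the second bound follows.

*The bound on $M$.* For a list of sites let $F(x_1,\dots,x_k)=\prod_j\rho_j^{-1/8}$. Add one item at $y$, and let $R$ be its value of $\rho$. The factor of $x_j$ changes only if $x_j$ is strictly closer to $y$ than to every other site in the list. Two such sites cannot lie in the same closed quadrant about $y$, so there are at most four. The old factors therefore grow in total by at most $(L/R)^{1/2}$.

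Summing over an added site costs at most $C_k\sum_RR^2R^{-1/8}(L/R)^{1/2}\le C_kL^{15/8}$, where $R$ is dyadic. By induction, $\sum F\le C_kL^{15k/8}$. Summing over an added edge costs at most $C_k\sum_RR(L/R)^{1/2}\le C_kL$, by (3.3). Since $\frac d{d\beta}EM^k=\sum_eE(\varepsilon_eM^k)$, the third bound follows.

*The variance at $\beta_c$.* Fix a small $\delta>0$. For a pair of scale $r$ with $|e-f|>\delta d_e$, the edge $e$ lies in one of $O_\delta(L/r)$ boxes of side $r$ along the boundary. Such pairs contribute $O_\delta(Lr)$ at scale $r$, and $O_\delta(L^2)$ in all. Pairs with $|e-f|<12$ contribute $O(L^2)$.

For the other pairs put $r=|e-f|$. Replace $s_e$ and $s_f$ by their conditional means given the boundaries of their boxes of radius $\lfloor r/3\rfloor$. This does not change the covariance, either in $D$ or in $\mathbb Z^2$. The new functions have oscillation $O(1/r)$ and depend only on $B_{2r}(e)$. By Lemma 2(a), the two measures differ on this box by $O(\delta^\eta)$, so the two covariances differ by $O(\delta^\eta r^{-2})$.

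There are $2n(1+o(1))$ edges, and the average of $\log d_e$ is $\log L+O(1)$. Hence (F2) gives

$$\mathrm{Var}\,H=\{8/\pi+O(\delta^\eta)+o(1)\}\,n\log L.$$

Let $\delta\to0$ and use $\log n\sim2\log L$. □

The next lemma is a finite-volume, near-critical form of the magnetization exponent of Camia, Garban, and Newman (2014), whose use of GHS we follow.

**Lemma 4.** *There are $c,C$ with the following property. Let $0<\alpha\le1$ and $l=\lceil\alpha^{-8/15}\rceil\le L/2$, and let $|\beta-\beta_c|\le c/l$. Then*

$$cn\alpha^{16/15}\le\log E_{0,\beta}\,e^{\alpha M}\le Cn\alpha^{16/15}.$$

**Proof:** For a free square of side $l$, (F3) and Fatou's lemma give $EM^2\ge cl^{15/4}$ at $\beta_c$. By the third bound in (3.1), applied to that square, this persists for $|\beta-\beta_c|\le c/l$. For the square we thus have $Ee^{\alpha M}\ge1+\alpha^2EM^2/2\ge1+c$.

The set $D$ contains $cn/l^2$ disjoint such squares. Since $e^{\alpha M}$ is a positive combination of the products $s_A$, GKS shows that deleting all other edges lowers its mean. This proves the lower bound.

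For the upper bound, GKS bounds $E_{\alpha,\beta}s_x$ by the corresponding mean in a box of radius $l$ with plus boundary. By GHS, this is at most

$$\langle s_0\rangle^+_l+\alpha\sum_{y\in B_l}\langle s_0s_y\rangle^0_l\le Cl^{-1/8}+C\alpha l^{7/4}\le C\alpha^{1/15},$$

where the two-point function is bounded by (3.2). By convexity, $\log E_{0,\beta}e^{\alpha M}\le\alpha E_{\alpha,\beta}M$. □

**Proof of Theorem 1:** By (3.2), $Es_xs_y\le C(1+|x-y|)^{-1/4}$ for $|\beta-\beta_c|\le1/L$. Newman's inequality gives $E_{0,\beta}e^{aX_n}\le e^{Ca^2}$ in this range. It also supplies an integrable majorant for the correlations in (F3). Hence all moments of $X_n$ converge at $\beta_c$, and $X_n\Rightarrow X$ for a nondegenerate sub-Gaussian variable $X$.

Put $\beta=\beta_c+b/\sqrt{n\log n}$ and $\Lambda_n(a,b)=\log E_{\theta_0}e^{aX_n+bY_n}$. Then

$$\Lambda_n(a,b)=\log E_{\theta_0}e^{bY_n}+\log E_{0,\beta}\,e^{aX_n}.$$

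By Taylor's formula and Lemma 3, the first term tends to $2b^2/\pi$, the remainder being $O((\log n)^{-1/2})$. Since $\beta-\beta_c=o(1/L)$, the third bound in (3.1) shows that each moment of $X_n$ has the same limit at $\beta$ as at $\beta_c$. With the sub-Gaussian bound this yields

$$\Lambda_n(a,b)\to\Lambda(a)+2b^2/\pi\qquad\text{for all }a,b. \tag{3.4}$$

Convergence of moment generating functions gives the joint limit and the independence. Lemma 4 with $\alpha=|a|n^{-15/16}$ gives the growth of $\Lambda$. The log-likelihood ratio equals $aX_n+bY_n-\Lambda_n(a,b)$, so (a) is proved.

Up to a constant, the log-prior is $-\tau\{\Lambda_n(a,b)+bE_{\theta_0}H/\sqrt{n\log n}\}$, which tends to zero by (2.1). The function $\Lambda$ is strictly convex and grows faster than linearly, so Lemma 1 gives (b).

Finally, $e^{\ell(a,b)}$ is positive and has mean one. The laws under $\theta_0$ and $\theta_n(a,b)$ are therefore mutually contiguous. An estimator violating (c) would give a consistent test between them, which is impossible. □

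## 4. PHASE COEXISTENCE

Let $\beta_0>\beta_c$. For $\alpha\ge0$, let $\langle\cdot\rangle_\theta^+$ denote the plus state on $\mathbb Z^2$, and put $u(\theta)=(\langle s_0\rangle_\theta^+,\,2\langle s_e\rangle_\theta^+)'$.

By GHS, FKG and (F4), covariances of local functions decay exponentially in plus boxes, uniformly in the box, in $\alpha\ge0$ and in $\beta\ge\beta_1$. We may therefore differentiate in finite volume and pass to the limit. It follows that $u$ is continuously differentiable up to $\alpha=0$, and

$$u(\theta)=u(\theta_0)+\Sigma(\theta-\theta_0)+o(|\theta-\theta_0|),\qquad\alpha\ge0. \tag{4.1}$$

Here $\Sigma$ is the covariance matrix of $(M,H)$ per site in the plus phase at $\theta_0$. It is positive definite. Indeed, given the odd sublattice, each even site adds $(a+bz_x)^2\operatorname{sech}^2(\beta_0z_x)$ to the variance of $aM+bH$, and $z_x$ is not constant. For fluctuations within a pure phase, see Martin-Löf (1973).

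Write $m(\beta)=\langle s_0\rangle^+_{0,\beta}$, $m=m(\beta_0)>0$ and $\sigma^2=(\Sigma^{-1})_{11}$. Let $S$ be the sign of $M$.

**Theorem 2.** *Let $\theta_0=(0,\beta_0)$ with $\beta_0>\beta_c$, assume (2.1), and let $Z\sim\mathcal N(0,\Sigma^{-1})$. Use the coordinates $a=S\sqrt n\,\alpha$ and $b=\sqrt n(\beta-\beta_0)$. Then $S$ tends to a fair sign independent of $Z$, jointly with the following limits in law.*

*(a) The MLE converges to the projection of $Z$ on $\{a\ge0\}$ in the norm defined by $\Sigma$. In particular, $S\sqrt n\,\hat\alpha\Rightarrow\max(Z_1,0)$.*

*(b) The posterior converges, in the total variation topology, to $\mathcal N(Z-\kappa\Sigma^{-1}u(\theta_0),\Sigma^{-1})$ conditioned on $a>0$. The Bayes estimator converges to the mean of this law.*

*(c) An equal-tailed credible interval for $\alpha$, of any fixed level below one, covers the true value with probability tending to zero.*

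*(d) If $\kappa=0$, the limit laws of $\sqrt n\,\hat\alpha$ and $\sqrt n\,\bar\alpha$ have second moments $\sigma^2/2$ and $\sigma^2$, respectively.*

The proof starts from the fact that a very small field selects the plus phase all the way to the free boundary. Put $\alpha_n=n^{-3/4}$ and $\epsilon_L=\exp(-L^{1/20})$.

**Lemma 5.** *Let $\beta\ge\beta_1>\beta_c$ and let $L$ be large.*

*(a) If $\alpha\ge\alpha_n$ and $A\subset D$, then $0\le\langle s_A\rangle^+_\theta-E_\theta s_A\le C\sum_{x\in A}(e^{-cd_x}+\epsilon_L)$.*

*(b) Let $\alpha\ge\alpha_n$, and let $A$ be a site or an edge located at $x$. If $16d_x^2\le R\le L/10$ and $B_{2R}(x)$ contains no corner of $L\mathbb D$, then*

$$0\le E_\theta(s_A\mid\mathbf s=+1\text{ outside }B_R(x))-E_\theta s_A\le C(R^{-c}+\epsilon_L).$$

*(c) $E_{0,\beta}|M|\ge n\,m(\beta)-CL$.*

**Proof:** Call a rectangle *interior at scale $r$* if its sides are comparable to $r$ and its distance from $\mathbb Z^2\setminus D$ is at least $cr$. By (F4), duality and monotonicity, it has a lengthwise open crossing with probability at least $1-Ce^{-cr}$. This holds for every $\alpha\ge0$, and conditionally on the bonds outside its $cr$-neighborhood.

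Fix a square of side $L/2$ in the middle of one of the $L\times L$ squares forming $L\mathbb D$. Cut it into horizontal strips, and also into vertical strips, of width about $L^{1/10}$. By (F4), all of them are crossed lengthwise except with probability $\epsilon_L$. The crossings then belong to one cluster $\mathcal C$ with at least $cL^{1.9}$ sites. On the exceptional event put $\mathcal C=\emptyset$. If $\alpha\ge\alpha_n$, the cluster $\mathcal C$ is negative with probability at most $\exp(-cL^{0.4})$.

Since $\mathbb D$ is a fixed polygon, a site $x$ can be linked to the chosen square by a chain of interior rectangles. Their scales grow geometrically from order $d_x$ to order $L$, with boundedly many rectangles at each scale. Add four rectangles surrounding $x$ and sum the failure probabilities. This gives

$$P\{\mathcal C\text{ contains an open circuit around }x\text{ in }B_{d_x/4}(x)\}\ge1-Ce^{-cd_x}-\epsilon_L. \tag{4.2}$$

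Next, for any $A,G\subset D$,

$$0\le E(s_A\mid\mathbf s=+1\text{ on }G)-Es_A\le2P\{\text{a path of minus spins joins }A\text{ to }G\}. \tag{4.3}$$

Indeed, reveal $G$, and then reveal repeatedly the neighbors of all revealed minus spins. The unrevealed region has plus boundary. If no site of $A$ is a revealed minus, GKS shows that the conditional mean of $s_A$ is at least the first term of (4.3).

(a) Take $G=\{x:d_x=1\}$. By GKS, $\langle s_A\rangle_\theta^+$ lies between the two means in (4.3). A plus circuit blocks minus paths, so (4.2) proves (a).

(b) Choose coordinates in which $D$ is locally the upper half-plane and the origin is the boundary site nearest to $x$. Consider a half-annulus $r\le|y|\le8r$ with $\sqrt R\le r\le R/16$.

With probability bounded below, open paths climb from $(\pm4r,0)$ to height $4r$, each staying within horizontal distance $r$ of its starting point. To obtain such a path, force a bounded number of initial edges to be open, continue through interior rectangles of geometrically growing scale, and use FKG. A crossing of $[-5r,5r]\times[2r,3r]$ joins the two paths into an arc that separates $A$ from the outside of $B_R(x)$.

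The lower bound on the probability of an arc holds conditionally on the bonds outside the half-annulus. For large $R$ there are $c\log R$ disjoint half-annuli, so some arc exists with probability at least $1-CR^{-c}$. On the event in (4.2) for the site $(0,\lfloor\sqrt R/2\rfloor)$, the cluster $\mathcal C$ has sites on both sides of the arc and hence contains it. The arc is then plus whenever $\mathcal C$ is, and (4.3) proves (b).

(c) Let $\alpha=0$. With probability at least $1-Ce^{-cd_x}$, an open circuit in $B_{d_x/2}(x)$ surrounds $B_{d_x/4}(x)$. Given the outermost one, $x$ is connected to it with probability at least $m(\beta)$, by comparison with the wired measure on $\mathbb Z^2$. The connecting path meets the circuit in (4.2). Thus $P(x\in\mathcal C)\ge m(\beta)-Ce^{-cd_x}-\epsilon_L$. Since the cluster signs are independent and fair, $E|M|\ge E|\mathcal C|$. Summing over $x$ proves (c). □

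**Proof of Theorem 2:** Fix $K$, and consider the window $\alpha_n\le\alpha\le K/\sqrt n$, $|\beta-\beta_0|\le K/\sqrt n$. Define the boundary deficit

$$g_n(\theta)=n\,u(\theta)-\nabla\log\varphi(\theta)=n\,u(\theta)-E_\theta(M,H)'.$$

By Lemma 5(a), $g_n=O(L)$ on the window. We claim that its oscillation there is $o(L)$.

Fix $d$ and $R\ge16d^2$. Sites and edges with $d_x>d$ contribute at most $CLe^{-cd}+o(1)$, by Lemma 5(a). Those within $2R$ of a corner contribute $O(R^2)$. There are $O(Ld)$ others. By Lemma 5(b), the mean of each is within $CR^{-c}+o(1)$ of a function of $\theta$ with Lipschitz constant $O(R^2)$. The plus-state means are continuous, and this also handles the $O(L)$ edges by which $D$ falls short of $2n$. Letting $L$, then $R$, then $d$ tend to infinity proves the claim.

Put $v_n=nu(\theta_0)-g_n(\alpha_n,\beta_0)$. By (4.1), uniformly on the window,

$$\nabla\log\varphi(\theta)=v_n+n\Sigma(\theta-\theta_0)+o(\sqrt n). \tag{4.4}$$

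To pass from $\theta_0$ to $(\alpha_n,\beta_0)$, note that $\varphi(\alpha_n,\beta_0)/\varphi(\theta_0)=E\cosh(\alpha_n|M|)$. Convexity, GKS and (4.1) give $Ee^{|M|/\sqrt n}\le2e^{m\sqrt n+C}$. By Lemma 5(c) and two applications of Jensen's inequality,

$$e^{\alpha_nnm-o(1)}\le Ee^{\alpha_n|M|}\le\big(Ee^{|M|/\sqrt n}\big)^{\alpha_n\sqrt n}\le e^{\alpha_nnm+o(1)}.$$

Hence

$$\log\varphi(\alpha_n,\beta_0)-\log\varphi(\theta_0)=\alpha_nnm-\log2+o(1). \tag{4.5}$$

Integrate (4.4) along a segment starting at $(\alpha_n,\beta_0)$, add (4.5), and use the evenness of $\varphi$ in $\alpha$. For $a\ne0$ and $t=(|a|,b)'$, this gives

$$\log\frac{\varphi(a/\sqrt n,\ \beta_0+b/\sqrt n)}{\varphi(\theta_0)}=\frac{t'v_n}{\sqrt n}+\frac12t'\Sigma t-\log2+o(1). \tag{4.6}$$

Let $W_n=\{(|M|,H)'-v_n\}/\sqrt n$. For $a>0$, twice the ratio in (4.6) equals

$$Ee^{(a|M|+bH)/\sqrt n}+Ee^{(-a|M|+bH)/\sqrt n}.$$

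By Lemma 5(c) and Jensen's inequality at $\beta=\beta_0+b/\sqrt n$, the second term is at most $e^{-ca\sqrt n}$ times the first. So $Ee^{t'W_n}\to e^{t'\Sigma t/2}$ on the open half-plane $a>0$.

Tilt the law of $W_n$ by one point of this half-plane, apply the continuity theorem, and remove the tilt on compact sets. The laws converge vaguely to $\mathcal N(0,\Sigma)$. Since this limit has mass one, $W_n\Rightarrow W\sim\mathcal N(0,\Sigma)$. In particular $P(M=0)\to0$. Given $M\neq0$, symmetry makes $S$ a fair sign independent of $W_n$.

In the coordinates of the theorem, (4.6) shows that for $a>0$ the log-likelihood ratio converges to $t'W-\frac12t'\Sigma t+\log2$. For $a<0$ it equals $-2|a|m\sqrt n+O_p(1)$. The log-prior, taken relative to $\theta_0$, converges to $-\kappa t'u(\theta_0)$. With $Z=\Sigma^{-1}W$, Lemma 1 gives (a) and (b). The posterior probability that $S\alpha>0$ tends to one, which gives (c).

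For (d), let $\zeta=Z_1/\sigma$ and $\psi=\Phi'/\Phi$, where $\Phi$ is the standard normal distribution function. The two limits are, up to sign, $\sigma\max(\zeta,0)$ and $\sigma\{\zeta+\psi(\zeta)\}$. The first has second moment $\sigma^2/2$. The second is the estimator of Katz (1961). Since $\psi'(z)=-z\psi(z)-\psi(z)^2$, Gaussian integration by parts gives $2E\zeta\psi(\zeta)+E\psi(\zeta)^2=0$. Its second moment is therefore $\sigma^2$. □

## 5. PSEUDO-LIKELIHOOD AND MONTE CARLO LIKELIHOOD

### 5.1 The MPLE

Let $\langle\cdot\rangle$ be the plus state on $\mathbb Z^2$ at $\theta_0$, which is the unique state when $\beta_0=\beta_c$. Put

$$q_x=(1,z_x)'\{s_x-\tanh(\beta_0z_x)\},\qquad J=\big\langle(1,z_0)'(1,z_0)\operatorname{sech}^2(\beta_0z_0)\big\rangle,\qquad V=\sum_y\langle q_0q_y'\rangle.$$

Each $q_x$ has mean zero given all spins other than $s_x$. Hence only the origin and its neighbors contribute to $V$. When $\beta_0=\beta_c$, set $S=1$.

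**Theorem 3.** *For $\theta_0=(0,\beta_0)$ with $\beta_0\ge\beta_c$,*

$$\sqrt n\,(S\tilde\alpha,\ \tilde\beta-\beta_0)\Rightarrow\mathcal N(0,\Gamma),\qquad\Gamma=J^{-1}VJ^{-1},$$

*and $\Gamma$ is positive definite. If $\beta_0>\beta_c$, then $\Gamma-\Sigma^{-1}$ is positive semidefinite.*

**Proof:** We adapt the argument of Comets and Janžura (1998) to the present sequence of measures.

First, spatial averages of local functions of $S\mathbf s$ converge in probability to their $\langle\cdot\rangle$-means. At $\beta_c$ this follows from Lemma 2(a). For $\beta_0>\beta_c$ it holds for $\mathbf s$ under $(\alpha_n,\beta_0)$, by Lemma 5(a), covariance decay and Chebyshev's inequality. By (4.5) and the tightness of $W_n$, that law is within $o(1)$ in total variation of the law under $\theta_0$ given $M>0$. Symmetry handles $M<0$.

Fix $t\in\mathbb R^2$ and put $Q=n^{-1/2}\sum_xt'q_x$. Let $Q_x$ be the part of this sum coming from $x$ and its neighbors, so that $Q-Q_x$ does not depend on $s_x$. At $\beta_c$ take $\chi\equiv1$. Otherwise take a bounded Lipschitz $\chi$ equal to one near $m$ and to zero near $-m$. Conditional centering gives

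$$E\big[t'q_x\,\chi\{(M-s_x)/n\}\,e^{i\lambda(Q-Q_x)}\big]=0.$$

Expand in $Q_x$ and sum over $x$. The function $p_n(\lambda)=E\{\chi(M/n)e^{i\lambda Q}\}$ then satisfies

$$p_n'(\lambda)=-\lambda E\Big\{\chi(M/n)\,e^{i\lambda Q}\,n^{-1/2}\sum_xt'q_xQ_x\Big\}+O(n^{-1/2})=-\lambda\,t'Vt\,p_n(\lambda)+o(1),$$

locally uniformly in $\lambda$. So the normalized score of $S\mathbf s$ tends to $\mathcal N(0,V)$. The Hessian of the log pseudo-likelihood, divided by $n$, tends to $-J$, and its third derivatives are $O(n)$. The matrix $J$ is positive definite because $z_0$ is not constant. Lemma 1 gives the stated limit.

To see that $V$ is positive definite, flip one spin in the middle of a large all-plus patch. The two coordinates of $\sum_xq_x$ change by

$$-2+4(\tanh4\beta_0-\tanh2\beta_0)\quad\text{and}\quad-16+16\tanh4\beta_0-8\tanh2\beta_0.$$

Both are negative, because $\tanh2\beta_0\ge2^{-1/2}$. In an all-minus patch the first changes sign and the second does not. Thus, for $t\ne0$, one of the two flips changes $t'\sum_xq_x$. Both patches have positive probability. Conditioning on all spins outside a sparse sublattice shows that $t'Vt>0$.

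Finally, for $\beta_0>\beta_c$, conditioning on the spins other than $s_x$ shows that the covariance per site of $\sum_xq_x$ with $(M,H)$ in the plus phase is $J$. The Cauchy–Schwarz inequality gives $V\ge J\Sigma^{-1}J$. □

At the critical point the MPLE therefore has asymptotic efficiency zero in both coordinates. Its error exceeds that of the Bayes estimator by a factor of order $n^{7/16}$ for $\alpha$ and $(\log n)^{1/2}$ for $\beta$.

### 5.2 The MCMLE

Say that the MCMLE *breaks down* if all of $M_1,\dots,M_N$ lie strictly on one side of the observed $M$. In that case (2.2) is strictly monotone in $\alpha$, and the estimate of $\alpha$ is an endpoint of its allowed range. Failures of this kind are known in practice for network models (Hummel, Hunter, and Handcock 2012).

**Theorem 4.** *Let the MCMLE use $N$ independent draws from $f(\cdot|\tilde\theta)$.*

*(a) Let $\theta_0=(0,\beta_c)$. If $\log N=o(n^{7/15})$, the MCMLE breaks down with probability tending to one. If $n^{-7/15}\log N\to\infty$, it differs from the MLE by $o_p(1)$ in the coordinates of Theorem 1.*

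*(b) Let $\theta_0=(0,\beta_0)$ with $\beta_0>\beta_c$. If $n^{-1/2}\log N\to\gamma<\infty$, then*

$$\liminf P(\text{breakdown})\ge1-\Phi\Big(\frac{\gamma}{2m\sqrt{\Gamma_{11}}}\Big),$$

*and the right side is $1/2$ when $N$ is polynomial in $n$. If $n^{-1/2}\log N\to\infty$, the MCMLE differs from the MLE by $o_p(n^{-1/2})$.*

**Proof:** For the breakdown assertions, take $\tilde\alpha>0$, the other case being symmetric. Given the data,

$$P(M_k\le M)\le\exp\Big\{\tilde\alpha M-\log\frac{\varphi(\tilde\alpha,\tilde\beta)}{\varphi(0,\tilde\beta)}\Big\}. \tag{5.1}$$

By Theorem 3, $\sqrt n\,|\tilde\alpha|$ is bounded away from zero and infinity in probability, and $\tilde\beta-\beta_0=O_p(1/L)$.

At the critical point, $\tilde\alpha M=O_p(n^{7/16})$. Lemma 4 applies with $l$ of order $L^{8/15}$, and bounds the logarithm in (5.1) below by $cn^{7/15}(\sqrt n\,\tilde\alpha)^{16/15}$. Since $7/16<7/15$, a union bound over the draws proves the first part of (a).

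For $\beta_0>\beta_c$, suppose that $M<0$. By Jensen's inequality, Lemma 5(c) and (4.1), the logarithm in (5.1) is at least $\tilde\alpha nm-O_p(1)$. Also $M=-nm+O_p(\sqrt n)$. So (5.1) is at most $\exp\{-2mn\tilde\alpha+O_p(1)\}$. For any $\delta>0$, breakdown therefore occurs on the event $-2mS\sqrt n\,\tilde\alpha>\gamma+\delta$, apart from a set of vanishing probability. Theorem 3 gives the limiting probability of this event, and we let $\delta\to0$.

For the converse assertions we use a truncation argument, as in Chatterjee and Diaconis (2018). Fix local coordinates $(a,b)$ with $a\ne0$, let $\theta$ be the corresponding parameter, and put $h=f(\cdot|\theta)/f(\cdot|\tilde\theta)$. Then $\log f(\mathbf s|\theta)-\ell^{\rm MC}(\theta)$ is the logarithm of the average of $h$ over the draws.

Given the data, the average of $h1\{h\le\sqrt N\}$ has mean $P_\theta(h\le\sqrt N)$ and variance at most $N^{-1/2}$. The remainder has mean $P_\theta(h>\sqrt N)$. So the average of $h$ tends to one provided that $P_\theta(h>\sqrt N)\to0$ in probability.

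In case (b), $|\theta-\tilde\theta|=O_p(n^{-1/2})$, so $\sup|\log h|=O_p(\sqrt n)$, which suffices. In case (a), let $(M',H')$ be drawn under $\theta$, and put

$$\Psi(\theta)=\log\varphi(\theta)-\log\varphi(\theta_0)-(\beta-\beta_c)E_{\theta_0}H.$$

Then

$$\log h=(\alpha-\tilde\alpha)M'+(\beta-\tilde\beta)(H'-E_{\theta_0}H)-\Psi(\theta)+\Psi(\tilde\theta).$$

By contiguity, the first two terms are $O_p(n^{7/16})$ and $O_p(\sqrt{\log n})$. By (3.4), $\Psi(\theta)=O(1)$. Lemma 3 gives $\Psi(0,\tilde\beta)=O_p(\log n)$, and Lemma 4 gives $\Psi(\tilde\theta)-\Psi(0,\tilde\beta)=O_p(n^{7/15})$. Hence $\log h=O_p(n^{7/15})$, which again suffices.

In both cases $\ell^{\rm MC}$ and the log-likelihood, centered at $\log f(\mathbf s|\theta_0)$, converge jointly to the same limit on a dense set. Lemma 1 shows that their maximizers have the same limit. □

## 6. DISCUSSION

Knowledge of the normalizing constant function changes the rates of estimation at the critical point. Beyond that point it does not change the rates. There, with $\kappa=0$, the limit laws for $\alpha$ have second moments $\sigma^2/2<\sigma^2\le\Gamma_{11}$ for the MLE, the Bayes estimator and the MPLE.

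This suggests that the advantage of Bayes over the MCMLE seen by Liang (2007) at $(0,0.5)$ comes from computing the likelihood globally, and is not an advantage over the exact MLE. His MCMLE used $N=200$, so $\log N\approx5$, while $n^{1/2}\approx48$. The comparison is only indicative, since our results are asymptotic.

We have treated $\varphi$ as known. The statements about the posterior remain valid for any estimate of $\log\varphi$, such as one from CCMC, whose error is constant over $\Omega$ up to $o_p(1)$. Such an error changes the posterior density by a uniform factor $1+o_p(1)$. We have not studied the run length that CCMC needs for this accuracy.

The results have three further limits. They concern a fixed $\theta_0$, and do not describe the crossover as $\theta_0$ approaches the critical point with $n$. Theorem 4 concerns a single importance sampling step from the MPLE, and does not cover schemes that move the sampling point repeatedly. Finally, the proofs use planarity, both in (F1)–(F4) and in the fact that the boundary has $O(\sqrt n)$ sites.
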